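# Consistency of Maximum Likelihood and Bayes Estimates: The Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent observations from a dominated family that is separable in variation, with a separable version of the likelihood. Strasser (1981) showed, under assumptions of semicontinuity, integrability and compactness, that strong consistency of all approximate maximum likelihood estimates implies posterior consistency for priors satisfying the Kullback–Leibler condition. We remove all three assumptions and prove that the implication still holds, with an exponential rate, outside a meagre set of parameters that does not depend on the prior. In a locally compact family this set is closed and nowhere dense. Every nonempty closed nowhere dense subset of $[0,1]$ occurs as the exceptional set of a one-parameter family with continuous densities. At a prescribed parameter of finite entropy, under Strasser's semicontinuity and integrability conditions, it suffices that one sequence of approximate maximum likelihood estimates has a cluster point with positive probability. Neither of these two conditions can be omitted there.

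*Key words and phrases.* Maximum likelihood estimates, posterior consistency, uniformly consistent tests, Baire category.

## 1. Introduction

Let $\{P_\theta:\theta\in\Theta\}$ be distinct probability measures on $(X,\mathscr A)$ with finite densities $h_\theta$ relative to a σ-finite measure $\mu$. The observations are independent with common law $P_\theta$. We ask how far consistency of approximate maximum likelihood (AML) estimates, taken by itself, forces consistency of posterior distributions.

Conditions of the type introduced by Wald (1949) were applied to Bayes estimates by LeCam (1953). Strasser (1981, Theorem 2.5), building on Perlman (1972), took the behaviour of the estimates itself as the hypothesis. If every AML sequence is almost surely eventually in a compact set $M\ni\theta$, then the posterior probability of $M$ tends to one, for priors that charge the Kullback–Leibler neighbourhoods of $\theta$. His theorem also requires semicontinuous densities and a local integrability condition on the likelihood.

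Later results of this kind control the size of the likelihood relative to its value at the true parameter. Walker and Hjort (2001) assume that the maximized likelihood ratio is almost surely $e^{o(n)}$. Choi and Ramamoorthi (2008, Theorem 3.9 and Proposition 3.10) assume a uniform law of large numbers for root likelihood ratios, and derive from it the tests needed in the theorem of Schwartz (1965). Douc, Olsson and Roueff (2016) treat dependent observations. They assume, on compact sets, consistency of all estimates whose likelihood is nearly as large as that of the true parameter. Bariletto, Flores and Walker (2025) avoid maximum likelihood and use a strengthened form of identifiability. Some assumption beyond the condition on the prior is necessary, by the example in Barron, Schervish and Wasserman (1999). Bariletto and Walker (2025, Section 3.1) ask whether the set of points of inconsistency is small in a topological, prior-free sense.

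Our main result, Theorem 2.5, uses only the location of the approximate maxima, together with separability of the family and of its likelihood. If AML estimates are consistent on a dense set, then Schwartz's tests exist at every parameter outside a meagre set. This answers the question of Bariletto and Walker for such families. The underlying observation is elementary. A set of samples on which one parameter $\tau$ beats a whole set $V$ by a fixed factor is a test of $\tau$ against $V$, and it remains a test for all parameters near $\tau$.

The point $\tau$ found in this way need not be the true parameter, and this is why an exceptional set appears. Theorem 2.9 shows that the set can be an arbitrary closed nowhere dense subset of $[0,1]$, even one of positive Lebesgue measure. These are families in which AML estimates are strongly consistent everywhere and a posterior is not. Strasser regarded such examples as unlikely.

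We also strengthen Strasser's theorem at a prescribed parameter (Theorem 2.6). Under his regularity conditions, one AML sequence replaces all of them, a cluster point replaces eventual membership in a compact set, and positive probability replaces probability one. Theorem 2.8 gives the weakest local condition that can stand in for the regularity conditions, at parameters of finite entropy that are not isolated in the Kullback–Leibler sense.

## 2. The results

Put $d(\sigma,\tau)=\int|h_\sigma-h_\tau|\,d\mu$. When $\theta$ is the true parameter, $P_\theta$ also denotes the law of the whole sequence of observations and expectation under it, and "a.s." refers to this law. Conditions (1)–(5) are numbered as in Strasser (1981).

**Measurability conditions.** These are assumed throughout.

(1) The space $(\Theta,d)$ is separable.

(2) The likelihood $L_n(\sigma)$ is a separable, jointly measurable version of $\prod_{i\le n}h_\sigma(x_i)$.

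Condition (2) is a choice of version, and it is possible under (1). It provides a countable dense set $D\subseteq\Theta$ such that, $\mu^n$-a.e., for all open $U$,
$$L_n(U):=\sup_{\sigma\in U}L_n(\sigma)=\sup_{\sigma\in U\cap D}\prod_{i\le n}h_\sigma(x_i).$$
We write $f_n=-n^{-1}\log L_n$ and $R_n(\cdot)=L_n(\cdot)/L_n(\theta)$.

**Regularity conditions.** These refer to a point $\sigma$, with $\theta$ fixed. They are assumed only where they are named.

(3) If $\sigma_k\to\sigma$, then $\limsup_k h_{\sigma_k}\le h_\sigma$ $\mu$-a.e.

(4) There are an open $U\ni\sigma$ and an integer $m$ with $P_\theta\log^+L_m(U)<\infty$.

(4′) There are an open $U\ni\sigma$ and an integer $m$ with $L_m(U)<\infty$ a.s.

**Condition on the prior.** A prior is a Borel probability measure $\pi$ on $\Theta$. Its posterior is $F_n(B)=\int_BR_n\,d\pi\big/\int_\Theta R_n\,d\pi$. With $K(\theta,\sigma)=P_\theta\log(h_\theta/h_\sigma)$, the condition at $\theta$ is

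(5) $\pi\{\sigma:K(\theta,\sigma)<\epsilon\}>0$ for every $\epsilon>0$.

Strasser's form of (5) also entails finite entropy,

(H) $P_\theta|\log h_\theta|<\infty$,

which we list separately. His sixth condition, finiteness of the denominator of $F_n$, always holds, because $P_\theta\int R_n\,d\pi\le1$.

**Definition 2.1** (Strasser). Let $\varphi(u)=u/(1+|u|)$ on $[-\infty,\infty]$, with $\varphi(\pm\infty)=\pm1$. Measurable maps $T_n:X^n\to\Theta$ form an *AML sequence at $\theta$* if
$$\varphi(f_n(T_n))-\inf_\sigma\varphi(f_n(\sigma))\to0\quad\text{a.s.}$$

Such sequences exist: take the first point of $D$ that comes within $1/n$ of the infimum over $D$.

**Definition 2.2.** A point $\theta$ is *separated* from $V\subseteq\Theta$ if, for some $m$ and some $A\in\mathscr A^m$,
$$P_\theta^m(A)>\sup_{\sigma\in V}P_\sigma^m(A),$$
where $\sup\emptyset=0$. Let $O(V)$ be the set of points separated from $V$. Let $G$ be the set of points that are separated from the complement of each of their neighbourhoods.

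The set $G$ depends only on the family. Its relevance comes from the following form of Schwartz's theorem.

**Lemma 2.3.** *If $\theta$ is separated from a Borel set $V$, there is $c>0$ such that, for every prior satisfying* (5) *at $\theta$, a.s. $F_n(V)\le e^{-cn}$ for all large $n$.*

Thus at a point of $G$, every prior satisfying (5) there is *exponentially consistent*: the posterior mass outside each neighbourhood almost surely decreases at an exponential rate. The next two theorems use none of the regularity conditions.

**Theorem 2.4.** *Assume* (1) *and* (2). *Let $M$ be closed and let $\theta\in\Theta$. Suppose that every AML sequence at $\theta$ satisfies $P_\theta\{T_n\in M\}>0$ for at least one $n$. Then $O(\Theta\setminus M)$ is a nonempty open subset of $M$. If $M$ is compact, this open set is contained in $G$.*

**Theorem 2.5.** *Assume* (1) *and* (2). *Suppose that, for each $\theta$ in a dense subset of $\Theta$, every AML sequence at $\theta$ converges to $\theta$ in probability. Then $G$ is a countable intersection of dense open sets. At every point of $G$, every prior satisfying* (5) *at that point is exponentially consistent.*

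*In particular, $G$ is a dense $G_\delta$ if $\Theta$ is completely metrizable, and $G$ is open and dense if $\Theta$ is locally compact.*

If $\Theta$ is not a Baire space, a meagre set may be all of $\Theta$, and then only Theorem 2.4 is informative. Both theorems hold, with the same proofs, for any separable metric on $\Theta$ that makes $\theta\mapsto P_\theta$ continuous in variation. Condition (2), consistency and $G$ then refer to that metric.

We turn to a prescribed parameter.

**Theorem 2.6.** *Assume* (1) *and* (2). *Each of the following hypotheses implies $\theta\in G$.*

(i) *Condition* (H) *holds, conditions* (3) *and* (4) *hold at every point of a set $M\subseteq\Theta$, and some AML sequence at $\theta$ has a cluster point in $M$ with positive outer probability.*

(ii) *Conditions* (3) *and* (4′) *hold at every point of a compact set $M$, and there are estimates $T_n$ and constants $\gamma_n\to0$, $c>0$ such that, for infinitely many $n$,*
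$$P_\theta\{T_n\in M,\ L_n(T_n)\ge e^{-n\gamma_n}L_n(\Theta)\}\ge1-e^{-cn}.$$

With $M=\{\theta\}$, part (i) needs regularity at the true parameter only, and one AML sequence that is consistent in probability. With $M=\Theta$, it says that if a prior satisfying (5) is inconsistent, then every AML sequence almost surely has no convergent subsequence. Part (ii) trades integrability for an exponential error bound. Strasser's theorem follows from (i), with a stronger conclusion.

**Corollary 2.7.** *Assume* (1), (2) *and* (H), *and let* (3) *and* (4) *hold on a compact set $M\ni\theta$. If every AML sequence at $\theta$ is a.s. eventually in $M$, then $M$ is a neighbourhood of $\theta$ and $\theta\in G$. Hence $F_n(M)\to1$ exponentially fast a.s., for every prior satisfying* (5) *at $\theta$.*

So the hypotheses of Strasser's theorem can hold only at points with a compact neighbourhood. Theorems 2.5 and 2.6(i) have no such restriction.

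The exact local requirement is the following. Under (H), it is implied by (3) and (4) at $\theta$; see (3.3) below.

(L) For every $\epsilon>0$ there is an open $U\ni\theta$ with $P_\theta\{R_n(U)\le e^{\epsilon n}\text{ infinitely often}\}>0$.

**Theorem 2.8.** *Assume* (1), (2) *and* (H).

(i) *If* (L) *holds and some AML sequence at $\theta$ converges to $\theta$ a.s., then $\theta\in G$.*

(ii) *Suppose that* (L) *fails, that every AML sequence at $\theta$ converges to $\theta$ a.s., and that $K(\theta,\sigma_k)\to0$ for some points $\sigma_k\ne\theta$. One can adjoin to each observation a component that is ancillary on $\Theta$, and add countably many parameters whose distance from $\Theta$ is bounded away from zero, with the following result. In the enlarged family every AML sequence at $\theta$ still converges to $\theta$ a.s., but some prior satisfying* (5) *at $\theta$ has $F_n(\Theta)\to0$ a.s.*

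The enlargement leaves the likelihood ratios near $\theta$ unchanged. For the parameters covered by (ii), no weaker condition on these ratios can therefore replace (L).

**Theorem 2.9.** *Let $E\subseteq[0,1]$ be nonempty, closed and nowhere dense. There is a family with $\Theta=[0,\infty)$, satisfying* (1), (2) *and, at every point,* (H), *such that $d$ induces the usual topology and:*

(i) *for every $\theta$, every AML sequence at $\theta$ converges to $\theta$ a.s.;*

(ii) *$G=\Theta\setminus E$;*

(iii) *one prior satisfies* (5) *at every point and has $F_n([0,2))\to0$ a.s. for every $\theta\in E$.*

*The family can be chosen so that either* (A) *$t\mapsto h_t(x)$ is continuous for every $x$, or* (B) *the densities are uniformly bounded. In case* (A) *with $E=\{0\}$, given $a_n=o(n)$, one can also arrange that the likelihood attains its global maximum in $[0,1]$ with $P_0$-probability at least $1-e^{-a_n}$ for all large $n$.*

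Conditions (3) and (4′) hold in case (A), and (4) holds in case (B). Hence neither (3) nor (4) can be deleted from Strasser's theorem or from Theorem 2.6(i). The last assertion shows that $cn$ in Theorem 2.6(ii) cannot be replaced by any sequence of smaller order.

## 3. Proofs

**Proof of Lemma 2.3.** We include Schwartz's argument. Take $m$ and $A$ from Definition 2.2, and divide the sample into $\lfloor n/m\rfloor$ blocks of length $m$. Let $A_n$ be the event that the proportion of blocks in $A$ exceeds the midpoint of $P^m_\theta(A)$ and $\sup_VP^m_\sigma(A)$. Hoeffding's inequality gives $c>0$ such that, for large $n$,
$$P_\theta^n(A_n^c)\le e^{-3cn},\qquad \sup_{\sigma\in V}P_\sigma^n(A_n)\le e^{-3cn}.\tag{3.1}$$
Then $P_\theta(1_{A_n}\int_VR_n\,d\pi)\le e^{-3cn}$. By Markov's inequality and the Borel–Cantelli lemma, a.s. $\int_VR_n\,d\pi\le e^{-2cn}$ eventually.

By the strong law and Fubini's theorem, a.s. $e^{cn}R_n(\sigma)\to\infty$ for $\pi$-almost every $\sigma$ with $K(\theta,\sigma)<c$. Fatou's lemma and (5) give $e^{cn}\int R_n\,d\pi\to\infty$. □

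We shall use three properties of separation.

(S1) *$O(V)$ is open and disjoint from $V$.* Openness holds because $\tau\mapsto P^m_\tau(A)$ is continuous. Disjointness is immediate from the definition.

(S2) *A point separated from $V_1$ and from $V_2$ is separated from $V_1\cup V_2$.* Intersect the two events given by (3.1), for large $n$.

(S3) *A point $\tau$ is separated from every compact set that does not contain it.* For $\sigma\ne\tau$, a set $A$ with $P_\tau(A)>P_\sigma(A)$ separates $\tau$ from a neighbourhood of $\sigma$. Apply (S2) to a finite cover.

**Proof of Theorem 2.4.** Put $V=\Theta\setminus M$. We first show that $O(V)\neq\emptyset$. This is trivial if $V$ is empty, so assume it is not.

Suppose that $L_n(V)=L_n(\Theta)$ $\mu^n$-a.e. for every $n$. Let $T_n$ be the first point of $D\cap V$ at which $\varphi\circ f_n$ is within $1/n$ of its infimum over $D\cap V$. By (2) this is an AML sequence at $\theta$. It never enters $M$, contrary to the hypothesis.

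Hence $\mu^n\{L_n(V)<L_n(\Theta)\}>0$ for some $n$. By (2) and countable additivity, there are $\tau\in D$ and $\beta\in(0,1)$ such that
$$A=\{L_n(V)<\beta L_n(\tau)\}$$
has positive $\mu^n$-measure. Since $L_n(\tau)>0$ on $A$, we have $P^n_\tau(A)>0$. For every $\sigma\in V$,
$$P_\sigma^n(A)=\int_AL_n(\sigma)\,d\mu^n\le\beta P_\tau^n(A).$$
Thus $\tau\in O(V)$. By (S1), $O(V)$ is an open subset of $M$.

Now let $M$ be compact, let $\tau$ be any point of $O(V)$, and let $U\ni\tau$ be open. Since $\Theta\setminus U\subseteq V\cup(M\setminus U)$, properties (S2) and (S3) show that $\tau$ is separated from $\Theta\setminus U$. Hence $\tau\in G$. □

**Proof of Theorem 2.5.** Let $G_k$ be the union of the sets $O(\Theta\setminus M)$ over all closed $M$ of diameter at most $1/k$. It is open and contains $G$. A point $\tau\in G_k$ lies in the corresponding $M$, so it is separated from $\{\sigma:d(\sigma,\tau)>1/k\}$. Therefore $G=\bigcap_kG_k$.

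A nonempty open set $W$ contains a point $\theta$ at which all AML sequences are consistent. It also contains a closed neighbourhood $M$ of $\theta$ of diameter at most $1/k$. Theorem 2.4 applies to $M$, so $G_k$ meets $W$. Thus each $G_k$ is dense. The statement about priors is Lemma 2.3, and the completely metrizable case is Baire's theorem.

If $\Theta$ is locally compact, then $G$ is the union of the sets $O(\Theta\setminus M)$ over compact $M$, by the last paragraph of the preceding proof. So $G$ is open. Choosing $M$ compact in the argument above shows that $G$ meets $W$. □

The results at a prescribed parameter need two lemmas. The first uses the square root device of Walker and Hjort (2001). Because it constructs a test, the likelihood ratio has to be controlled only on events of small probability.

**Lemma 3.1.** *Each of the following implies $\theta\in G$.*

(a) *For every $\epsilon>0$ there is $n$ with $P_\theta\{R_n(\Theta)\le e^{\epsilon n}\}\ge e^{-\epsilon n}$.*

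(b) *Condition* (H) *holds, and some AML sequence at $\theta$ satisfies $P_\theta\{R_n(T_n)\le e^{\epsilon n}\text{ infinitely often}\}>0$ for every $\epsilon>0$.*

*Proof.* (a) Let $0<\eta<2$ and $V=\{\sigma:d(\sigma,\theta)\ge\eta\}$. For $\sigma\in V$,
$$\int\sqrt{h_\sigma h_\theta}\,d\mu\le\rho:=(1-\eta^2/4)^{1/2}.$$
Choose $\epsilon$ with $e^{3\epsilon/2}\rho<1$, and take $n$ from (a). On $A=\{L_n(\Theta)\le e^{\epsilon n}L_n(\theta)\}$ we have $L_n(\sigma)\le e^{\epsilon n/2}\sqrt{L_n(\sigma)L_n(\theta)}$. Hence
$$\sup_{\sigma\in V}P_\sigma^n(A)\le e^{\epsilon n/2}\rho^n<e^{-\epsilon n}\le P_\theta^n(A).$$

(b) By (H), $f_n(\theta)$ converges a.s. to a finite limit. The inequality $R_n(T_n)\le e^{\epsilon n}$ means $f_n(T_n)\ge f_n(\theta)-\epsilon$. Since $\varphi$ is an increasing homeomorphism, Definition 2.1 shows that a.s., for all large $n$,
$$R_n(T_n)\le e^{\epsilon n}\quad\Longrightarrow\quad R_n(\Theta)\le e^{2\epsilon n}.\tag{3.2}$$
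The Borel–Cantelli lemma now gives $\sum_nP_\theta\{R_n(\Theta)\le e^{2\epsilon n}\}=\infty$. Some term is therefore at least $e^{-2\epsilon n}$, and (a) holds. □

The second lemma is Wald's monotone convergence argument, stated so that it applies to conditional laws.

**Lemma 3.2.** *Let* (3) *hold at $\sigma$, and let $U_k$ be the open ball of radius $1/k$ about $\sigma$. Let $Q=P_\theta^m(\cdot\mid C)$, where $P_\theta^m(C)>0$. If $Q\log^+R_m(U_k)<\infty$ for some $k$, then*
$$\lim_kQ\log R_m(U_k)\le Q\log R_m(\sigma)\le-\log P_\theta^m(C).$$

*Proof.* The functions $H_k=\sup_{\tau\in U_k\cap D}h_\tau$ decrease to a limit $H$. Choose finite nonempty sets $D_k\subseteq U_k\cap D$ with
$$P_\theta\{\max_{\tau\in D_k}h_\tau<\min(H_k,k)-1/k\}<2^{-k}.$$
Listing $D_1,D_2,\dots$ in turn gives a sequence converging to $\sigma$. Along it, the upper limit of the densities is a.s. at least $H$. Thus $H\le h_\sigma$ a.s. by (3).

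By (2), $R_m(U_k)$ therefore decreases a.s. to a limit not exceeding $R_m(\sigma)$. Monotone convergence gives the first inequality. The second is Jensen's inequality, since $QR_m(\sigma)\le1/P^m_\theta(C)$. □

We pass from sample size $m$ to larger sizes as follows. Let $U$ be open and $r\ge m$. Each of $r$ observations belongs to exactly $m$ of the $r$ cyclic windows of length $m$. So $m\log^+R_r(U)$ is at most the sum of $\log^+R_m(U)$ over these windows. Almost sure finiteness of $R_m(U)$ thus passes to $R_r(U)$.

In that case write $n=r+jm$ with $m\le r<2m$. Split the sample into one block of length $r$ followed by $j$ blocks of length $m$. Then $R_n(U)$ is a.s. at most the product of the corresponding suprema over the blocks. We call this the *block bound*.

Suppose that (H) holds and that (3) and (4) hold at $\sigma$. For $\epsilon>0$, Lemma 3.2 with $C=X^m$ gives an open $U\ni\sigma$ with $P_\theta\log R_m(U)<\epsilon$. The block bound and the strong law, applied for each of the $m$ values of $r$, yield
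$$R_n(U)\le e^{\epsilon n}\quad\text{for all large }n,\ \text{a.s.}\tag{3.3}$$

**Proof of Theorem 2.6.** (i) Fix $\epsilon>0$. By (1), countably many open sets satisfying (3.3) cover $M$. A sequence with a cluster point in $M$ visits one of these sets infinitely often. Hence $R_n(T_n)\le e^{\epsilon n}$ infinitely often with positive probability, and Lemma 3.1(b) applies.

(ii) By compactness, (4′) and the window inequality, there are an open $W\supseteq M$ and an integer $m$ such that $R_r(W)<\infty$ a.s. for all $r\ge m$. Fix $0<\epsilon<c$. Choose $b<\infty$ such that the events $C_r=\{R_r(W)\le b\}$, $m\le r<2m$, have probability at least $e^{-\epsilon}$. Put $Q=P_\theta^m(\cdot\mid C_m)$. By Lemma 3.2, $M$ is covered by finitely many open sets $W_l\subseteq W$ with $Q\log R_m(W_l)<2\epsilon$.

Split the sample into blocks as above. Let $B_n$ be the event that the first block lies in $C_r$ and all the others lie in $C_m$. Then $P_\theta(B_n)\ge e^{-\epsilon n}$. Given $B_n$, the last $j$ blocks are independent with law $Q$. The block bound and the law of large numbers give
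$$P_\theta\{\max_lR_n(W_l)\le e^{3\epsilon n}\mid B_n\}\to1.$$
Intersect this event with the one in the hypothesis. For infinitely many $n$ we obtain
$$P_\theta\{R_n(\Theta)\le e^{4\epsilon n}\}\ge\tfrac12e^{-\epsilon n}-e^{-cn}\ge e^{-4\epsilon n}.$$
Since $\epsilon$ can be arbitrarily small, Lemma 3.1(a) applies. □

**Proof of Corollary 2.7.** Take any AML sequence at $\theta$. It a.s. has a cluster point in $M$, so $\theta\in G$ by Theorem 2.6(i). For each $\epsilon>0$, cover $M$ by finitely many sets satisfying (3.3) and apply (3.2). This gives $f_n(\theta)-\inf_\sigma f_n(\sigma)\to0$ a.s.

If $M$ is not a neighbourhood of $\theta$, choose $\sigma_n\notin M$ with $d(\sigma_n,\theta)\le n^{-3}$. Then
$$P_\theta\{R_n(\sigma_n)<\tfrac12\}\le2\int|L_n(\sigma_n)-L_n(\theta)|\,d\mu^n\le2n^{-2}.$$
Thus a.s. $f_n(\sigma_n)\le f_n(\theta)+n^{-1}\log2$ eventually. The constants $\sigma_n$ form an AML sequence at $\theta$ that avoids $M$, a contradiction. □

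The counterexamples adapt the mechanism of Barron, Schervish and Wasserman (1999). The prior is thin near the truth and gives slowly decreasing weights to oscillating densities. Let $\Omega=\{-1,1\}^{\mathbb N}$ carry the fair coin-tossing measure, and put $v_j=1/(j\log^2j)$ for $j\ge2$.

**Lemma 3.3.** *Let $\omega_{ij}$ be independent fair signs and let $0<a\le1$. Let $I_n$ be a set of at least $4^n/(2n)$ integers in $[4^n,2\cdot4^n]$. There is $c>0$ such that a.s., for all large $n$,*
$$\sum_{j\in I_n}v_j\prod_{i\le n}(1+a\omega_{ij})\ge cn^{-3}.$$

*Proof.* The products are independent, with mean one and variance at most $2^n$. By Chebyshev's inequality, their sum is below $|I_n|/2$ with probability at most $4\cdot2^n/|I_n|\le8n2^{-n}$. These bounds are summable. On $I_n$, the weight $v_j$ is at least a constant multiple of $4^{-n}n^{-2}$. □

**Proof of Theorem 2.8.** (i) The sequence is a.s. eventually in the set $U$ given by (L). So Lemma 3.1(b) applies.

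(ii) Since (L) fails, there is $\epsilon>0$ such that a.s. $R_n(\Theta)>e^{\epsilon n}$ eventually. Choose $0<a\le1$ with $\log(1+a)<\epsilon$. On $X\times\Omega$ keep the densities $h_\sigma(x)$, and add
$$h_{\tau_j}(x,\omega)=h_\theta(x)(1+a\omega_j),\qquad j\ge2.$$
The mean of $\omega_j$ is $a$ under $\tau_j$ and zero under every other parameter. So $\tau_j$ has distance at least $a$ from all other parameters, and (1) and (2) persist.

We have $R_n(\tau_j)\le(1+a)^n$, and $f_n(\theta)$ has a finite limit. Hence every AML sequence at $\theta$ in the enlarged family is a.s. eventually in $\Theta$. Replace its values outside $\Theta$ by $\theta$. For almost every fixed sequence of the ancillary components, the result is an AML sequence at $\theta$ in the original family. By the hypothesis and Fubini's theorem, it converges to $\theta$ a.s.

Put $\rho_k=\int\sqrt{h_\theta h_{\sigma_k}}\,d\mu<1$. Choose $0<w_k\le2^{-k}$ with $\sqrt{w_k}\,\sup_nn^4\rho_k^n\le2^{-k}$. Let $\pi$ give masses proportional to $w_k$ to $\sigma_k$ and to $v_j$ to $\tau_j$. This prior satisfies (5) at $\theta$. Moreover,
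$$P_\theta\Big(\sum_kw_kR_n(\sigma_k)\Big)^{1/2}\le\sum_k\sqrt{w_k}\,\rho_k^n\le n^{-4}.$$
By Markov's inequality and the Borel–Cantelli lemma, a.s. $\sum_kw_kR_n(\sigma_k)\le n^{-4}$ eventually. Lemma 3.3 gives $\sum_jv_jR_n(\tau_j)\ge cn^{-3}$ eventually. Hence $F_n(\Theta)\to0$. □

**Proof of Theorem 2.9.** We place narrow likelihood peaks in the gaps of $E$. Such peaks are familiar as a cause of inconsistency of maximum likelihood, as in Ferguson (1982). Here they hold the estimate near the truth, while the posterior escapes to oscillating densities.

*Step 1: the family.* Let $X_0=\mathbb N\times\mathbb R\times[0,1)\times\Omega$, with points $(k,y,z,\omega)$ and the product of counting, Lebesgue and coin-tossing measures. Let $X$ consist of $X_0$ and further atoms $\partial_1,\partial_2,\dots$, each of $\mu$-measure one.

For $s\in[0,1]$, let $q_s(k,y)$ be the density under which $k\ge1$ has probability $2^{-k}$ and, given $k$, $y$ is normal with mean $s$ and variance $k^{-4}$. These densities are uniformly bounded. Put $\kappa=\sum_k2^{-k}k^4$.

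For each *level* $l\ge1$, choose a finite set $E_l\subseteq E$ that comes within $1/l$ of every point of $E$. For each $e\in E_l$, define finitely many functions $g(k,y,z)$ as follows.

- *Case (A).* Divide $[0,1)$ into $N_l=2^{3^l}$ equal cells. For each cell $S$, let $g=\frac12+\frac12N_l1_S(z)$ if $k=l$ and $|y-e|\le2/l$, and let $g=1$ otherwise.
- *Case (B).* Divide $[0,1)$ into $6l^2$ equal cells. For each union $S$ of $l$ cells, let $g=3$ if $z\in S$, and let $g=(6l-3)/(6l-1)$ otherwise.

Each $g$ is bounded, satisfies $g\ge\frac12$, and has $\int g\,dz=1$.

Assign to the triples $(l,e,g)$ pairwise disjoint nondegenerate closed intervals
$$J\subseteq([0,1]\setminus E)\cap(e-1/l,e+1/l).$$
They can be chosen successively, because $E$ is nowhere dense and the intervals already chosen have positive distance from $E$. A compact set disjoint from $E$ meets only finitely many of them. For $t\in J$, put $g_t=1+u(t)(g-1)$, where $u:J\to[0,1]$ is continuous, zero at the endpoints and one at the midpoint. For all other $t\ge0$, put $g_t=1$.

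We need four more ingredients.

- Put $b_t=1$ for $t\le1$ and $b_j=1+\omega_j$ for integers $j\ge2$, and interpolate linearly in $t$.
- Let $s:[0,\infty)\to[0,1]$ be continuous, with $s(t)=t$ on $[0,1]$ and $s(t)=4^{-n}t-1$ on $[4^n,2\cdot4^n]$ for $n\ge1$.
- Put $\delta(t)=\min\{\operatorname{dist}(t,E),1/(2+t)\}$.
- Let $(\psi_i)$ be a locally finite continuous partition of unity on $\Theta\setminus E$, with compact supports in that set, extended by zero to $E$.

Define the probability densities
$$h_t=(1-\delta(t))\,q_{s(t)}\,g_t\,b_t\ \text{ on }X_0,\qquad h_t(\partial_i)=\delta(t)\psi_i(t),$$
and let $L_n$ be their products.

*Step 2: topology and measurability.* The densities are jointly measurable, and (H) holds at every point. In case (A), only the intervals of level $k$ affect $g_t(k,y,z)$, so $h_t(x)$ is continuous in $t$. In case (B), the densities are uniformly bounded and are continuous in $t$ off $E$. For $t\in E$, $h_t$ is their pointwise limit along endpoints of the intervals $J$. In both cases (2) holds, with $D$ consisting of the rationals in $\Theta$ and these endpoints.

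We claim that $K(\theta,t)\to0$ as $t\to\theta$. The masses of $X_0$ and of the atoms, and the factor $b_t$, contribute finite sums that tend to zero. The factor $q_{s(t)}$ contributes at most $\kappa(s(t)-s(\theta))^2/2$. If $\theta\notin E$, then $g_t/g_\theta\to1$ uniformly. If $\theta\in E$ and $t$ lies in an interval of level $l$, the contribution of $g_t$ is at most $2^{-l}\log2$ in case (A), and at most $\log\frac{6l-1}{6l-3}$ in case (B). Since $l\to\infty$ as such $t$ approach $\theta$, the claim follows. By Pinsker's inequality, $t\mapsto P_t$ is continuous in variation.

This map is injective, because $P_t(\cdot\mid X_0)$ determines $b_t$ and $s(t)$. If $t$ is large and $j$ is a nearest integer, then $\int_{X_0}\omega_j\,dP_t\ge\frac14$, whereas this integral vanishes under $P_\theta$ when $j>\theta+1$. So $d$-convergent sequences are bounded, and $d$ induces the usual topology.

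*Step 3: consistency off $E$.* Since $f_n(\theta)$ has a finite limit, assertion (i) at $\theta$ follows if, for every $\eta>0$, a.s.
$$\limsup_n\frac1n\log\sup_{|t-\theta|\ge\eta}R_n(t)<\liminf_n\frac1n\log R_n(\Theta).\tag{3.4}$$
Let $\theta\notin E$, and choose $i$ with $\psi_i(\theta)>0$. Almost surely $\partial_i$ is observed. From then on the likelihood vanishes outside the compact support $C$ of $\psi_i$.

Near $C$ the densities are uniformly bounded and continuous in $t$, so (3) and (4) hold on $C$. Apply Lemma 3.2 with $m=1$ and $Q=P_\theta$. Each $t\in C\setminus\{\theta\}$ then has a neighbourhood $U$ with $P_\theta\log R_1(U)<0$. A finite cover and the strong law make the left side of (3.4) negative. The right side is nonnegative. This proves (i) at $\theta$, and Theorem 2.6(i) gives $\theta\in G$.

*Step 4: consistency on $E$.* Let $\theta\in E$. Almost surely all observations lie in $X_0$, and
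$$R_n(t)=(1-\delta(t))^ne^{\Lambda_n(s(t))}\prod_{i\le n}(g_tb_t)(x_i),$$
where
$$\Lambda_n(s)=(s-\theta)\sum_{i\le n}k_i^4(y_i-\theta)-\tfrac12(s-\theta)^2\sum_{i\le n}k_i^4.$$
The two sums, divided by $n$, converge a.s. to $0$ and $\kappa$. Thus $\Lambda_n(s)/n\to-\kappa(s-\theta)^2/2$ uniformly on $[0,1]$. For each level $l$, fix $e\in E_l$ with $|e-\theta|\le1/l$.

In case (B), for each $l\ge n$ one of the functions attached to $(l,e)$ equals $3$ at all $n$ observations. The midpoints of the corresponding intervals tend to $\theta$ as $l\to\infty$. Hence $R_n(\Theta)\ge3^n$. The left side of (3.4) is at most $\max\{\log3-\kappa\eta^2/2,\log2\}$, so (3.4) holds.

In case (A), $g_t(k,y,z)>1$ implies $|y-t|\le3/k$. Therefore
$$\sup_{|t-\theta|\ge\eta}\log g_t(k,y,z)\le1\{|y-\theta|\ge\eta-3/k\}\log N_k.$$
With $Z$ standard normal, the expectation of the right side is
$$\log2\sum_k(3/2)^k\Pr\{|Z|\ge\eta k^2-3k\}<\infty.$$
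So the left side of (3.4) is less than $+\infty$.

On the other hand, an observation satisfies $k=l$ and $|y-e|\le2/l$ with probability at least $2^{-l}\Pr\{|Z|\le l\}\ge2^{-l-1}$. If one observation does so, take the cell containing its $z$-coordinate and the midpoint $t$ of the corresponding interval. It follows that, with probability at least $1-\exp(-n2^{-l-1})$, some $t\in[0,1]$ satisfies
$$(1-\delta(t))^n\prod_{i\le n}g_t(x_i)\ge4^{-n}N_l.\tag{3.5}$$
Take $l=\lfloor\frac34\log_2n\rfloor$. The failure probabilities are summable, and $n^{-1}\log N_l\to\infty$ because $\frac34\log_23>1$. The right side of (3.4) is therefore $+\infty$. This proves (i).

*Step 5: the prior.* Let $\pi$ be proportional to the measure with Lebesgue density $e^{-t-1/\delta(t)}$ on $\Theta\setminus E$ and additional masses $v_j$ at the integers $j\ge2$. It charges every nonempty open set, so by Step 2 it satisfies (5) everywhere.

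Let $\theta\in E$. Then $P_\theta R_n(t)=(1-\delta(t))^n$, and $(1-\delta)^ne^{-1/\delta}\le e^{-2\sqrt n}$. By Markov's inequality and the Borel–Cantelli lemma, a.s.
$$\int_{[0,2)}R_n\,d\pi\le e^{-\sqrt n}\quad\text{eventually}.$$
Let $I_n$ be the set of integers $j\in[4^n,2\cdot4^n]$ with $|s(j)-\theta|\le1/n$. It has at least $\lfloor4^n/n\rfloor\ge4^n/(2n)$ elements. On $I_n$ we have $g_j=1$, and a.s. $(1-\delta(j))^ne^{\Lambda_n(s(j))}\to1$ uniformly. Lemma 3.3 with $a=1$ gives $\int R_n\,d\pi\ge c'n^{-3}$ eventually, for some $c'>0$. This proves (iii). By Lemma 2.3, $\theta\notin G$, which completes (ii).

*Step 6: the last assertion.* Let $E=\{0\}$ in case (A). Only finitely many intervals $J$ meet $[\eta,\infty)$. Hence Steps 1–5 remain valid for any integers $N_l\ge2^{3^l}$.

We may assume $a_n\ge1$. Choose levels $l(n)\to\infty$ with $n2^{-l(n)-1}\ge a_n+1$ for large $n$. Choose constants $u_n$ with
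$$P_0\{\max_s\Lambda_n(s)-\min_s\Lambda_n(s)>u_n\}\le e^{-n}.$$
Each level equals $l(n)$ for only finitely many $n$, so we can require $N_{l(n)}>8^ne^{u_n}$ for all $n$. By (3.5), for large $n$, with probability at least $1-e^{-a_n-1}-e^{-n}\ge1-e^{-a_n}$,
$$\max_{t\le1}R_n(t)>2^n\exp\big(\max_s\Lambda_n(s)\big)\ge\sup_{t>1}R_n(t).$$
On this event the smallest maximizer of the continuous likelihood on $[0,1]$ is a global maximum likelihood estimate. □
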